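\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rmT}{{\rm T}}
\newcommand{\op}{{\rm op}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\allowdisplaybreaks

\title{Integrative Analysis of a Small RCT and High-dimensional RWD When Hidden Confounding Has One Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

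\begin{abstract}
We study the heterogeneous treatment effect (HTE) on a censored survival outcome when a randomized controlled trial (RCT) with fewer patients than covariates is combined with confounded real-world data (RWD). The HTE and the confounding function are linear, and neither is sparse. We ask whether it is enough to know that the confounding points the same way for all but a fraction $\eta$ of patients. For covariates with an unknown log-concave distribution, it is. With $p$ covariates, sample sizes $n_1\le p\le n_0$ and root-mean-square confounding at most $\Delta$, the minimax squared error has order
$$
\frac{p}{n_0}+\frac{\Delta^2}{1+\log\{1/\max(\eta,p/n_0)\}}+\min\Big\{\Delta^2,\ \Delta\sqrt{\frac{\log p}{n_1}}\Big\}
$$
when the Poincar\'e constant of the covariates is bounded. In general the last term grows by at most a power of $\log p$. Thus the trial size needed for consistency falls from $p$ to a power of $\log p$. The proof rests on a new covering bound, polylogarithmic in the dimension, for the sublevel sets of the log-Laplace transform of a log-concave distribution.
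\end{abstract}

\section{Introduction}

Individualized care requires estimates of how a treatment effect varies with patient characteristics. A randomized controlled trial (RCT) identifies this heterogeneous treatment effect (HTE), but it is rarely large enough to support many covariates. Real-world data (RWD) from registries are plentiful, but treatment there is chosen for reasons that are only partly recorded.

One way to use both sources is to model the bias of the RWD by a confounding function and to learn that function from the trial. This strategy was developed by \citet{Kallus2018}, \citet{Yang2020} and \citet{Wu2022}. \citet{Ye2025} extended it to censored outcomes and a diverging number $p$ of covariates. They took both the HTE and the confounding function to be linear, and combined the R-learner (\citealp{Nie2021}) with the weights of \citet{Stute1993} and sparsity penalties. \citet{Jacobs2026} proposed Bayesian forests for fusing the two sources under censoring.

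An unrestricted linear confounding function has as many parameters as the HTE, so the trial must still be much larger than $p$. Transfer learning avoids this requirement when the bias has sparse or $\ell_1$-small coefficients in the given coordinates (\citealp{Bastani2021,Li2022}). Clinical knowledge, however, tends to concern direction. In the lung cancer study of \citet{Ye2025}, the registry is distrusted because frail patients are steered toward the smaller operation. This suggests that the confounding function has the same sign for nearly every patient. It gives no reason for any coefficient to vanish.

Directional assumptions are traditionally used to bound a causal effect (\citealp{Manski2000,VanderWeele2008}). In regression, known signs of the coefficients can replace a penalty when the target is sparse (\citealp{Meinshausen2013,Slawski2013}). We know of no result on what the sign of the confounding \emph{function} is worth in high dimensions.

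In this paper, we show that direction can replace sparsity when the covariates are log-concave. First, we construct an estimator that recovers a dense HTE from a large registry and a trial of polylogarithmic size. It does not need to know the direction or size of the confounding, the fraction of exceptional patients, or the distribution or support of the covariates. Second, we prove a matching lower bound. The minimax rate has a term that decays only logarithmically, which is the price of imposing the sign on finitely many patients or of allowing exceptions. Third, when the support is known and the sign is exact, this term disappears. What remains is the rate for an $\ell_1$ ball, although no $\ell_1$ condition is assumed. Last, the covering theorem behind these results appears to be new in convex geometry.

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

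\section{Methods}

We follow the notation of \citet{Ye2025}, except that $\bX\in\R^p$, $p\ge2$, does not contain the intercept. A subject has treatment $A\in\{0,1\}$, failure time $\wt T$ and censoring time $C$. We observe $(\bX,A)$, $T=\min(\wt T,C)$ and $\delta=I(\wt T\le C)$. There are two independent i.i.d.\ samples, of size $n_1$ from the RCT ($S=1$) and of size $n_0$ from the RWD ($S=0$). Write $Y=\log\wt T$ and $e=e(\bX,S)=\Pr(A=1|\bX,S)$, and let $\wt T(a)$ be the potential failure times.

\begin{itemize}
\item[\textbf{(A0)}] $\wt T=\wt T(A)$; $\wt T(a)\perp A\,|\,(\bX,S=1)$; and $\E\{\log\wt T(1)-\log\wt T(0)|\bX,S\}=\tau(\bX)$ in both sources.
\end{itemize}
The HTE is $\tau$, and the confounding function $u_c$ is defined by
\begin{equation}\label{model}
\E(Y|\bX,A=1,S)-\E(Y|\bX,A=0,S)=\tau(\bX)+(1-S)u_c(\bX).
\end{equation}
Let $\cF$ be the space of affine functions on $\R^p$. For $f\in\cF$, put $\|f\|^2=\E\{f(\bX)^2|S=0\}$ and
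$$
\pi(f)=\min\big[\Pr\{f(\bX)<0|S=0\},\ \Pr\{f(\bX)>0|S=0\}\big].
$$
Their empirical versions over the RWD covariates are $\|f\|_n$ and $\pi_n(f)$.

\begin{itemize}
\item[\textbf{(M0)}] $\tau,u_c\in\cF$.
\item[\textbf{(M1)}] $\|u_c\|\le\Delta$ and $\pi(u_c)\le\eta$, where $0<\Delta\le1$ and $0\le\eta\le1/2$.
\end{itemize}

\begin{remark}
With $\eta=1/2$ the sign is unrestricted. The value $\eta=0$ follows from the monotone treatment selection assumption of \citet{Manski2000}. Indeed, let $d_a(\bX)$ be the difference between treated and untreated RWD patients in the conditional mean of $\log\wt T(a)$. Then $u_c=(1-e)d_1+ed_0$, which is nonnegative when $d_0$ and $d_1$ are.
\end{remark}

For a sample of size $m$ ordered by $T$, Stute's weights are
$$
w_i=\frac{\delta_i}{m-i+1}\prod_{j<i}\Big(\frac{m-j}{m-j+1}\Big)^{\delta_j}.
$$
We call $\sum_iw_i\phi(\bX_i,A_i,\wt T_i)$ the Stute mean of $\phi$. It is computable because censored subjects have weight zero. The estimator has three steps and two constants $\kappa_1,\kappa_2\ge1$.

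\medskip\noindent\textit{Step 1: the confounded contrast.} Estimate $\gamma=\tau+u_c$ from the RWD by
$$
\wh\gamma=\arg\min_{f\in\cF}\Big\{\frac1{n_0}\sum_{S_i=0}e_i(1-e_i)f(\bX_i)^2-2\sum_{S_i=0}w_i(A_i-e_i)Y_if(\bX_i)\Big\},
$$
with weights computed within the RWD.

\medskip\noindent\textit{Step 2: a list of corrections.} For integers $j\ge0$ and $l\ge1$ with $\Delta_j=2^j/\sqrt{n_1}\le4$, let
$$
\wh\cU_{j,l}=\{u\in\cF:\|u\|_n\le\Delta_j,\ \pi_n(u)\le\exp(-l)/4\}.
$$
Choose a maximal subset $\cN_{j,l}\subset\wh\cU_{j,l}$ that contains $0$ and whose points are more than $280\Delta_j/\sqrt l$ apart in $\|\cdot\|_n$. Each triple $(j,l,u)$ with $u\in\cN_{j,l}$ gives a candidate $f=\wh\gamma-u$, with complexity
$$
k(f)=j+l+\log|\cN_{j,l}|.
$$
Keep the candidates with $k(f)\le n_1/(2\kappa_1)$.

\medskip\noindent\textit{Step 3: selection by the trial.} For candidates $f,f'$, form $J=\lceil\kappa_1\{k(f)+k(f')\}\rceil$ disjoint blocks of $\lfloor n_1/J\rfloor$ trial subjects. In each block, compute the Stute mean of the difference of R-learner losses
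$$
\phi_{f,f'}=\{Y-(A-e)f(\bX)\}^2-\{Y-(A-e)f'(\bX)\}^2.
$$
Let $\wh M(f,f')$ be the median of these $J$ values, and define
\begin{equation}\label{est}
\wh\tau=\arg\min_f\max_{f'}\Big[\wh M(f,f')+\frac{\kappa_2\{k(f)-k(f')\}}{n_1}\Big].
\end{equation}
If $n_1<2\kappa_1$, the list is empty and we set $\wh\tau=\wh\gamma$.

\begin{remark}
Step 3 combines model selection by testing (\citealp{Birge2006}) with median-of-means comparisons (\citealp{Lugosi2020,Lecue2020}). The new point is that the lists in Step 2 are short.
\end{remark}

\section{Theoretical properties}

A random vector $\bZ$ is isotropic if it has mean zero and identity covariance. Its Poincar\'e constant is the least $\psi$ such that $\var\{g(\bZ)\}\le\psi\E|\nabla g(\bZ)|^2$ for all smooth $g$, where $|\cdot|$ is the Euclidean norm. Fix $L\ge4$.

\begin{itemize}
\item[\textbf{(B0)}] In each source: (i) $C$ has a continuous distribution and is independent of $(\bX,A,\wt T)$; (ii) $\wt T\le1$, $\Pr(C>1)\ge1/L$ and $\E Y^4\le L$; (iii) $e$ is known and $e(1-e)\ge1/L$.
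\item[\textbf{(B1)}] In the RWD, $\bX$ has a log-concave density, and its isotropic affine image $\bZ$ has Poincar\'e constant at most $\psi$.
\item[\textbf{(B2)}] For all $f\in\cF$, $\E\{f(\bX)^2|S=1\}\ge\|f\|^2/L$ and $\E\{f(\bX)^4|S=1\}\le L\|f\|^4$.
\end{itemize}

\begin{remark}
Condition (B0)(ii) is sufficient follow-up, after a choice of time unit. The censoring distributions may differ between sources, and the baseline prognosis is not modelled. In (B1), $\psi\ge1$. Every isotropic log-concave vector has Poincar\'e constant $O(\log p)$ (\citealp{Klartag2023}), and the constant is bounded, for example, for affine images of log-concave product distributions. Condition (B2) allows the trial to have its own covariate distribution.
\end{remark}

Define
$$
D=\psi^3\log p,\qquad q=1+\log\frac{1}{\max(\eta,p/n_0)}.
$$

\begin{thm}[Covering bound]\label{thm1}
Let $\bZ$ be as in (B1), and let $\Lambda(\theta)=\log\E\exp(\theta^\rmT\bZ)$. There is an absolute constant $K$ such that:

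(i) for every $r\ge1$, the set $\cL_r=\{\theta:\Lambda(\theta)\le r\}$ can be covered by $\exp(KDr)$ Euclidean balls of radius $17\sqrt r$;

(ii) for every $l\ge1$ and $\Delta>0$, the class
$$
\cU(\Delta,l)=\{u\in\cF:\|u\|\le\Delta,\ \pi(u)\le\exp(-l)\}
$$
can be covered by $\exp(KDl)$ balls of $\|\cdot\|$-radius $35\Delta/\sqrt l$.
\end{thm}

\begin{remark}
The closest result we know is that of \citet{Bizeul2025}, who bound the Gaussian width of the polar of an isotropic convex body by a power of $\log p$. By Sudakov's inequality, this gives a bound like (ii) for functions that keep their sign on the \emph{whole} body. Finitely many patients cannot certify that property. Once exceptions are allowed the width can be large: for Gaussian $\bZ$, the set $\cL_r$ has width of order $\sqrt{rp}$. The covering estimates we know for the related centroid bodies, such as those of \citet{Giannopoulos2015}, have exponents polynomial in $p$. In Theorem \ref{thm1} the exponent is polylogarithmic in $p$, and the radius involves neither $p$ nor $\psi$.
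\end{remark}

\begin{thm}[Convergence rate]\label{thm2}
Fix $\varepsilon\in(0,1)$. There are $\kappa_1,\kappa_2,K$, depending only on $(L,\varepsilon)$, with the following property. If (A0), (M0), (M1) and (B0)--(B2) hold and $n_0\ge Kp$, then with probability at least $1-\varepsilon$,
$$
\|\wh\tau-\tau\|^2\le K\Big[\frac p{n_0}+\frac1{n_1}+\frac{\Delta^2}q+\min\Big\{\Delta^2,\Delta\sqrt{\frac D{n_1}}\Big\}\Big].
$$
\end{thm}

\begin{remark}
The estimator does not use $\Delta$, $\eta$ or $\psi$. The RWD propensity score enters only through Step 1. The proof applies unchanged to any other RWD-based estimate with $\|\wh\gamma-\gamma\|\le1$, such as an R-learner with estimated nuisance functions. The first term of the bound is then replaced by $\|\wh\gamma-\gamma\|^2$.
\end{remark}

Consider the $0.9$-quantile of the squared error $\|\wh\tau-\tau\|^2$. Let $\mathcal R$ be its infimum over $\cF$-valued estimators of its supremum over all distributions satisfying (A0), (M0), (M1) and (B0)--(B2).

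\begin{thm}[Minimax rate]\label{thm3}
Let $p$ and $L$ exceed suitable absolute constants, let $\psi\ge2$, and suppose $n_1\le p\le n_0$. Put
$$
R_n=\frac p{n_0}+\frac{\Delta^2}q+\min\Big\{\Delta^2,\Delta\sqrt{\frac{\log p}{n_1}}\Big\}.
$$
Then $cR_n\le\mathcal R\le K\psi^{3/2}R_n$, where $c>0$ is absolute and $K$ depends only on $L$.
\end{thm}

\begin{thm}[Known support]\label{thm4}
If $\eta=0$ and the estimator is given the support of the RWD covariates, then Theorem \ref{thm3} holds with the term $\Delta^2/q$ deleted from $R_n$.
\end{thm}

\begin{remark}
Fix $\Delta$, $L$ and $\psi$. In the regime of Theorem \ref{thm3}, $\mathcal R\to0$ if and only if
$$
n_0/p\to\infty,\qquad\eta\to0,\qquad n_1/\log p\to\infty.
$$
Over all log-concave distributions, Theorem \ref{thm2} shows that $n_1/\log^4p\to\infty$ suffices in place of the last condition. Without directional knowledge ($\eta=1/2$), the rate is $p/n_0+\Delta^2$, which the confounded estimate $\wh\gamma$ already attains when $n_0\ge Kp$. A trial with $n_1\le p$ then does not improve the rate at all.
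\end{remark}

\section{Examples}

\noindent\textit{A box.} Let $\bX$ be uniform on $[-\sqrt3,\sqrt3]^p$. The function $b+\beta^\rmT x$ is nonnegative on the box exactly when $\sqrt3\|\beta\|_1\le b$. The sign assumption is therefore an $\ell_1$ constraint whose radius is set by the average bias, and $\Delta\sqrt{\log p/n_1}$ is the familiar rate (\citealp{Raskutti2011}). Theorem \ref{thm4} says that, for bounded $\psi$, no log-concave distribution gives a larger trial term than the box.

\medskip\noindent\textit{A Gaussian with a hidden edge.} Let $\bX$ be standard Gaussian conditioned on $\theta^\rmT\bX\le R$, for an unknown unit vector $\theta$. The function $\Delta(1-\theta^\rmT x/R)$ is nonnegative on the support. If the excluded half-space has Gaussian mass much smaller than $p/n_0$, the registry cannot locate $\theta$. This happens for $R^2$ of order $\log(n_0/p)$, and explains the term $\Delta^2/q$.

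\medskip\noindent\textit{Unrelated strata.} Let $\bX$ encode $p+1$ equally likely categories. The sign assumption then says only that $p+1$ free parameters are nonnegative, and a trial with $n_1=o(p)$ misses most categories. Some condition on the covariates is therefore needed.

\section{Conclusion}

In the linear model for combining an RCT with censored RWD, knowing that the confounding has one direction reduces the required trial size from $p$ to a power of $\log p$. For log-concave covariates with bounded Poincar\'e constant and $n_1\le p\le n_0$, we have found the minimax rate up to constants.

The results describe what is statistically possible. The constants are large, we have no polynomial-time algorithm for Step 2, and we report no numerical study. Efficient computation, the best power of $\psi$, and extensions to discrete covariates remain open.

\section*{Appendix A: technical details for Section 3}

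The letters $K$ and $c$ denote positive constants that may change between occurrences. They are absolute in the proof of Theorem \ref{thm1}. A random vector $v$ is called $\sigma^2$-subgaussian if $\E\exp(w^\rmT v)\le\exp(\sigma^2|w|^2/2)$ for all $w$. We write $G$ for a standard Gaussian vector and use the following published results.

\begin{itemize}
\item[(F1)] A real isotropic log-concave variable has density at most $1$, is positive with probability at least $\exp(-1)$, and has a log-concave survival function and an absolutely bounded fourth moment (\citealp{Lovasz2007}, Section 5).
\item[(F2)] For symmetric $p\times p$ matrices $H_i$, we have $\E\|\sum_iG_iH_i\|_\op\le\{2\log(2p)\|\sum_iH_i^2\|_\op\}^{1/2}$ (\citealp{Tropp2015}, Theorem 4.1.1).
\item[(F3)] (Talagrand's comparison theorem.) There is an absolute $K_0$ such that, if $v$ is $\sigma^2$-subgaussian and $N$ is a seminorm with $N(\cdot)\le|\cdot|/a$, then for $x\ge0$,
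$$
\Pr\big[N(v)>K_0\sigma\{\E N(G)+x/a\}\big]\le2\exp(-x^2)
$$
(\citealp{Vershynin2018}, Theorems 8.5.5 and 8.6.1).
\item[(F4)] (Entropy inequality.) $\E_Qg\le\KL(Q\|P)+\log\E_P\exp(g)$.
\end{itemize}

\subsection*{Proof of Theorem \ref{thm1}}

The main step is the following lemma. Its proof uses the stochastic localization of \citet{Eldan2013}, in the form found in \citet{KlartagLehec2022}. We bound a Laplace transform from below by choosing a drift, as in \citet{Boue1998}, and control the resulting dependence by relative entropy, as in \citet{Russo2020}. The drift is chosen so that it barely changes the covariance.

\begin{lemma}\label{key}
There is an absolute $c_0\in(0,1/2)$ with the following property. Let $r\ge1$, $\sigma^2=c_0/D$ and $m\in\R^p$. Let $\theta$ be a random vector with finitely many values, all in $\cL_r$. If $v=\theta-m$ is $\sigma^2$-subgaussian, then $\E|v|^2\le36r$.
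\end{lemma}

\noindent\textit{Proof. (I) Localization.} Let $y_s=s\bZ+B_s$, where $B$ is an independent Brownian motion, and let $P$ be the law of the path $(y_s)_{s\le12}$. Given the path up to time $s$, the density of $\bZ$ is proportional to its original density times $\exp(y_s^\rmT z-s|z|^2/2)$. Let $a_s$ and $\Sigma_s$ be the mean and covariance of this conditional law, and let $\E_s$ denote expectation under it. With $\bar\bZ=\bZ-a_s$, put $H_s[w]=\E_s\{(w^\rmT\bar\bZ)\bar\bZ\bar\bZ^\rmT\}$. The standard localization equations are
\begin{equation}\label{sde}
da_s=\Sigma_s\,dW_s,\qquad d\Sigma_s=H_s[dW_s]-\Sigma_s^2\,ds,
\end{equation}
where $W_s=y_s-\int_0^sa_{s'}ds'$ is a $P$-Brownian motion.

The conditional law is $s$-strongly log-concave, so by the Brascamp--Lieb inequality its Poincar\'e constant is at most $1/s$. Hence $\Sigma_s\preceq I/s$. For symmetric $M$, the conditional variance of $\bar\bZ^\rmT M\bar\bZ$ is at most $4s^{-1}\E_s|M\bar\bZ|^2\le4s^{-2}\|M\|_F^2$. The Cauchy--Schwarz inequality then gives $\|H_s[w]\|_F\le2s^{-3/2}|w|$.

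Let $H_{s,i}$ be $H_s$ evaluated at the $i$th basis vector. Since the third moment tensor is symmetric, $w^\rmT(\sum_iH_{s,i}^2)w=\|H_s[w]\|_F^2$. By (F2), on every path,
\begin{equation}\label{khin}
\E_G\|H_s[G]\|_\op\le h_s:=2s^{-3/2}\sqrt{2\log(2p)}.
\end{equation}

Put $s_0=1/\psi$. The next bound follows an argument of \citet{KlartagLehec2022} and \citet{Klartag2023}. The vector $y_s$ has Poincar\'e constant at most $s^2\psi+s$, and $w^\rmT a_s$ is a function of $y_s$ with gradient $\Sigma_sw$. Thus
$$
\var_P(w^\rmT a_s)\le(s^2\psi+s)\E_P|\Sigma_sw|^2\le(s\psi+1)\E_P(w^\rmT\Sigma_sw).
$$
Since $|w|^2=\var_P(w^\rmT a_s)+\E_P(w^\rmT\Sigma_sw)$, we obtain
\begin{equation}\label{start}
\E_P\Sigma_{s_0}\succeq I/3.
\end{equation}

\noindent\textit{(II) Admissible drifts.} For $s_0\le s\le12$, let $b_s=2K_0\sigma h_s/s$ and
$$
\cD_s=\{z\in\R^p:\ m^\rmT\Sigma_sz=0,\ \|H_s[z]\|_\op\le b_s\}.
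$$
This set is closed, convex and symmetric. It depends on the path but not on $v$. Let $\nu$ be the law of $v$. We claim that, for an absolute $K_1$ and every fixed path and $s$,
\begin{equation}\label{close}
\E_\nu\exp\Big\{\frac{s^2\,\dist(\Sigma_sv,\cD_s)^2}{K_1\sigma^2}\Big\}\le2.
\end{equation}

Let $\Pi$ be the orthogonal projection onto $V=(\Sigma_sm)^\perp$. For $a>0$, let $N$ be the seminorm on $V$ whose unit ball is $\{z\in V:\dist(z,\cD_s)\le a\}$. Then $N(z)\le|z|/a$ and $N(z)\le\|H_s[z]\|_\op/b_s$. Jensen's inequality and (\ref{khin}) give $\E N(\Pi G)\le h_s/b_s$.

The vector $\Pi\Sigma_sv$ is $(\sigma/s)^2$-subgaussian. Applying (F3) in $V$ with $x=as/(2K_0\sigma)$ yields
$$
\nu\{\dist(\Pi\Sigma_sv,\cD_s)>a\}\le2\exp\{-a^2s^2/(4K_0^2\sigma^2)\}.
$$
The remainder $(I-\Pi)\Sigma_sv$ is $(\sigma/s)^2$-subgaussian and lies in a space of dimension at most one, so its norm has a tail bound of the same form. Integrating the two tails proves (\ref{close}).

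Now fix $c_0$ small enough that
\begin{equation}\label{small}
\int_{s_0}^\infty b_s\,ds=\tfrac83K_0\sigma\psi^{3/2}\sqrt{2\log(2p)}\le\tfrac1{12},\qquad 2K_1\sigma^2\psi\le1.
\end{equation}

\noindent\textit{(III) Change of measure.} For each value of $v$, let $z_s$ be the nearest point of $\cD_s$ to $\Sigma_sv$, with $z_s=0$ for $s<s_0$. It is a Borel function of $(s,y_s,v)$. Since $\cD_s$ is convex and contains $0$,
\begin{equation}\label{proj}
|z_s|^2\le v^\rmT\Sigma_sz_s,\qquad|z_s|\le|\Sigma_sv|\le\psi|v|.
\end{equation}
By Girsanov's theorem there is a path law $Q_v$ under which $W_s-\int_0^sz_{s'}ds'$ is a Brownian motion. It agrees with $P$ up to time $s_0$, and $\KL(Q_v\|P)=\frac12\E_{Q_v}\int|z_s|^2ds$. Here and below, time integrals run over $[s_0,12]$. The coefficients in (\ref{sde}) are bounded on this interval, so integrals against the $Q_v$-Brownian motion have mean zero.

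We have $\E_Pa_{s_0}=0$ and $m^\rmT\Sigma_sz_s=0$. Therefore (\ref{sde}) and (\ref{proj}) give
$$
\E_{Q_v}(\theta^\rmT a_{12})=\E_{Q_v}\int v^\rmT\Sigma_sz_s\,ds\ge2\KL(Q_v\|P).
$$
By the conditional Jensen inequality and (F4),
$$
r\ge\Lambda(\theta)\ge\log\E_P\exp(\theta^\rmT a_{12})\ge\E_{Q_v}(\theta^\rmT a_{12})-\KL(Q_v\|P)\ge\KL(Q_v\|P).
$$
Let $Q$ be the joint law obtained by drawing $v$ from $\nu$ and then the path from $Q_v$. We have shown that
\begin{equation}\label{energy}
\KL(Q\|\nu\otimes P)=\tfrac12\E_Q\int|z_s|^2ds\le r.
\end{equation}

\noindent\textit{(IV) Comparison.} By (F4), (\ref{close}) and (\ref{energy}),
$$
\E_Q|\Sigma_sv-z_s|^2\le K_1\sigma^2s^{-2}(r+1).
$$
Together with (\ref{energy}) and (\ref{small}), this gives
$$
\E_Q\int|\Sigma_sv|^2ds\le4r+2K_1\sigma^2\psi(r+1)\le6r.
$$
On the other hand, the second equation in (\ref{sde}), with (\ref{start}) and (\ref{small}), gives
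\begin{align*}
\E_Q\int|\Sigma_sv|^2ds&=\E_Q(v^\rmT\Sigma_{s_0}v)-\E_Q(v^\rmT\Sigma_{12}v)+\E_Q\int v^\rmT H_s[z_s]v\,ds\\
&\ge\Big(\frac13-\frac1{12}-\frac1{12}\Big)\E|v|^2.
\end{align*}
Hence $\E|v|^2\le36r$. \hfill$\square$

\medskip\noindent\textit{Part (i).} Put $t=D/c_0\ge1$ and $\rho=17\sqrt r$. We first prove a local bound. Let $\Theta\subset\cL_r$ be a finite nonempty set that lies in a ball of radius $2\rho$ and has pairwise distances at least $\rho$. Let $m$ maximize
$$
\Phi(m)=\sum_{\theta\in\Theta}\exp(-t|\theta-m|^2/2).
$$
Give $\theta\in\Theta$ the probability $\exp(-t|\theta-m|^2/2)/\Phi(m)$. For every $w$,
$$
\E\exp\{w^\rmT(\theta-m)\}=\exp\Big(\frac{|w|^2}{2t}\Big)\frac{\Phi(m+w/t)}{\Phi(m)}\le\exp\Big(\frac{|w|^2}{2t}\Big).
$$
So Lemma \ref{key} applies, and $\E|\theta-m|^2\le36r$.

Suppose $\Phi(m)\ge2$. Then every point has probability at most $1/2$. At most one point is at distance less than $\rho/2$ from $m$, so $\E|\theta-m|^2\ge\rho^2/8>36r$, a contradiction. Thus $\Phi(m)<2$. Evaluating $\Phi$ at the centre of the ball gives $|\Theta|\exp(-2t\rho^2)<2$, and hence
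\begin{equation}\label{local}
\log|\Theta|\le579\,tr.
\end{equation}

Next let $\rho_j=2^j\rho$ for $0\le j\le j_*=\lfloor\log_4r\rfloor$. Since $\Lambda$ is convex and $\Lambda(0)=0$, we have $4^{-j}\cL_r\subset\cL_{4^{-j}r}$. Also $4^{-j}\rho_j=17(4^{-j}r)^{1/2}$. Apply (\ref{local}) at level $4^{-j}r\ge1$ to a maximal separated set. It shows that the intersection of $\cL_r$ with any ball of radius $2\rho_j$ is covered by $\exp(579\,tr4^{-j})$ balls of radius $\rho_j$.

By (F1), every unit-variance marginal of $\bZ$ exceeds $1/5$ with probability at least $\exp(-1)-1/5>1/6$. So $\Lambda(\theta)\ge|\theta|/5-\log6$, and $\cL_r$ lies in a ball of radius $14r\le2\rho_{j_*}$. Refining the cover successively for $j=j_*,\dots,0$ uses at most $\exp(772\,tr)$ balls. This proves (i).

\medskip\noindent\textit{Part (ii).} One ball suffices if $l<4$, so let $l\ge4$. Write $u=b+\beta^\rmT\bZ$, so that $b^2+|\beta|^2\le\Delta^2$. At the cost of a factor two in the count, assume $\Pr(u<0)\le\exp(-l)$.

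Suppose $\beta\ne0$ and let $\xi=-\beta^\rmT\bZ/\Delta$. Then $\Pr(\xi>0)\ge\exp(-1)$ and $\Pr(\xi>1)\le\exp(-l)$. Log-concavity of the survival function gives
$$
\Pr(\xi>x)\le\exp\{-l-(l-1)(x-1)\},\qquad x\ge1.
$$
Integrating this tail,
$$
\E\exp(l\xi/2)\le\exp(l/2)\Big\{1+\frac{(l/2)\exp(-l)}{l/2-1}\Big\}\le\exp(l).
$$
Thus $-l\beta/(2\Delta)\in\cL_l$, which also holds if $\beta=0$. By (i), the slopes are covered by $\exp(KDl)$ balls of radius $34\Delta/\sqrt l$. The intercepts are covered by $\lceil\sqrt l\rceil$ intervals of radius $\Delta/\sqrt l$. This proves (ii). \hfill$\square$

\subsection*{Proof of Theorem \ref{thm2}}

Constants may now depend on $(L,\varepsilon)$. Censoring enters only through the next lemma, a martingale calculation based on the redistribution rule of \citet{Efron1967}.

\begin{lemma}\label{km}
Under (B0), the Stute mean of $\phi$ in a sample of size $m$ from one source satisfies $\E(\sum_iw_i\phi_i-\E\phi)^2\le K\E\phi^2/m$.
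\end{lemma}

\noindent\textit{Proof.} Condition on all $(\bX_i,A_i,\wt T_i)$. The censoring times have a common continuous cumulative hazard $\Gamma$, with $\Gamma(1)\le\log L$. Let $N(s)$ be the number at risk just before time $s$, and let $\bar\phi(s)$ be their average value of $\phi$. Let $h(s)$ be the product of $N/(N-1)$ over the observed censoring times up to $s$ at which $N\ge2$. Then $w_i=\delta_ih(T_i)/m$.

For $N\ge2$ we have $N\{N^2/(N-1)^2-1\}\le6$. Hence $\E h(s)^2\le1+6\int_0^s\E h^2\,d\Gamma$, and Gronwall's inequality gives $\E h(1)^2\le L^6$.

Start with mass $1/m$ on each subject, and pass the mass of each censored subject equally to the others at risk. The final masses are the $w_i$. Censoring subject $i$ at a time $s$ with $N(s)\ge2$ changes the weighted sum of $\phi$ by
$$
\frac{h(s-)}m\,\frac{N(s)}{N(s)-1}\,\{\bar\phi(s)-\phi_i\}.
$$
These changes sum to zero over the subjects at risk, who all have the same hazard. The accumulated change is therefore a martingale, with variance at most $4L^6(\log L)\sum_i\phi_i^2/m^2$.

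A censoring with $N(s)=1$ occurs at most once, and removes a term whose square is at most $h(1)^2\sum_i\phi_i^2/m^2$. So the Stute mean differs from $m^{-1}\sum_i\phi_i$ by at most $K\sum_i\phi_i^2/m^2$ in conditional mean square. Taking expectations proves the lemma. \hfill$\square$

\medskip\noindent\textit{(I) The RWD.} Write $\gamma_S=\tau+(1-S)u_c$. By (\ref{model}),
\begin{equation}\label{mom}
\E\{(A-e)Y|\bX,S\}=e(1-e)\gamma_S(\bX).
\end{equation}
In particular $\|\gamma\|\le K$ and $\|\tau\|\le K$. If $n_0/p$ is large enough, the following hold together with probability at least $1-\varepsilon/2$:
\begin{align}
&\tfrac12\|f\|\le\|f\|_n\le2\|f\|\quad\text{for all }f\in\cF,\label{ev1}\\
&\pi(f)\le2\pi_n(f)+\sqrt{p/n_0}\quad\text{for all }f\in\cF,\label{ev2}\\
&\pi_n(u_c)\le K\eta,\qquad\|\wh\gamma-\gamma\|^2\le Kp/n_0.\label{ev3}
\end{align}

For (\ref{ev1}), the sample mean and second moment matrix of $\bZ$ converge in probability to $0$ and $I$ as $n_0/p\to\infty$, in Euclidean and operator norm, uniformly over isotropic log-concave laws. For the matrix this is the theorem of \citet{Adamczak2010} when $p$ is large, and Chebyshev's inequality when $p$ is bounded.

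For (\ref{ev2}), let $P_0$ and $P_n$ be the true and empirical laws of the RWD covariates. The relative deviation inequality (\citealp{Anthony1993}) gives $P_0(H)\le P_n(H)+x\sqrt{P_0(H)}$ for all half-spaces $H$, except with probability $4\{6n_0/(p+1)\}^{p+1}\exp(-n_0x^2/4)$. Take $x^2=\sqrt{p/n_0}$.

The first bound in (\ref{ev3}) is Markov's inequality. For the second, identify functions with their coefficients in the orthonormal basis $U=(1,\bZ^\rmT)^\rmT$. Then $\wh B\wh\gamma=\wh\zeta$, where $\wh B=n_0^{-1}\sum_ie_i(1-e_i)U_iU_i^\rmT$ and $\wh\zeta$ is the Stute mean of $(A-e)YU$. Put $\zeta=\E\{(A-e)YU|S=0\}$. By (\ref{mom}), $\E\wh B\gamma=\zeta$. Lemma \ref{km} and the fourth moment bounds, applied to each coordinate, give
$$
\E|\wh\zeta-\zeta|^2+\E|\wh B\gamma-\zeta|^2\le Kp/n_0.
$$
On (\ref{ev1}) we have $\wh B\succeq I/(4L)$, so Markov's inequality gives the claim.

From now on, condition on RWD satisfying (\ref{ev1})--(\ref{ev3}). If $n_1<2\kappa_1$, then $\|\wh\gamma-\tau\|^2\le K(p/n_0+1/n_1)$ and we are done. Assume $n_1\ge2\kappa_1$.

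\medskip\noindent\textit{(II) An oracle inequality.} Let $\mathcal E(f)=\E\{e(1-e)(f-\tau)^2|S=1\}$. By (B0) and (B2), $\mathcal E(f)$ is comparable to $\|f-\tau\|^2$. Every candidate has norm at most $K$. Thus, in the trial, (\ref{mom}) and the Cauchy--Schwarz inequality give
$$
\E\phi_{f,f'}=\mathcal E(f)-\mathcal E(f'),\qquad\E\phi_{f,f'}^2\le K\|f-f'\|^2.
$$

By Lemma \ref{km}, each block value is within $K\|f-f'\|\sqrt{J/n_1}$ of $\E\phi_{f,f'}$ with probability at least $3/4$. By Hoeffding's inequality, the median is too, except with probability $\exp(-J/8)$. We have $k(f)\ge1$ and $\sum_f\exp\{-k(f)\}\le1$. For large $\kappa_1$, a union bound therefore shows that, with probability at least $1-\varepsilon/2$, all pairs satisfy
$$
|\wh M(f,f')-\mathcal E(f)+\mathcal E(f')|\le K\|f-f'\|\sqrt{\frac{k(f)+k(f')}{n_1}}\le\frac{\mathcal E_+(f)+\mathcal E_+(f')}2.
$$
Here $\mathcal E_+(f)=\mathcal E(f)+\kappa_2k(f)/n_1$, and the last inequality holds for large $\kappa_2$.

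The bracket in (\ref{est}) then lies between $\frac12\mathcal E_+(f)-\frac32\mathcal E_+(f')$ and $\frac32\mathcal E_+(f)$. Comparing $\wh\tau$ with any candidate $f$ gives $\mathcal E_+(\wh\tau)\le6\mathcal E_+(f)$. Hence
\begin{equation}\label{oracle}
\|\wh\tau-\tau\|^2\le K\min_f\{\|f-\tau\|^2+k(f)/n_1\}.
\end{equation}

\noindent\textit{(III) A good candidate.} For a small constant $c_1>0$, let
$$
l=\big\lfloor c_1\min\{q,\Delta\sqrt{n_1/D}\}\big\rfloor.
$$
Suppose first that $l=0$. Then $\Delta^2\le K[\Delta^2/q+\min\{\Delta^2,\Delta\sqrt{D/n_1}\}]$. Since $\cN_{0,1}=\{0\}$, the function $\wh\gamma$ is a candidate with complexity $1$, and (\ref{oracle}) gives the result.

Suppose now that $l\ge1$. Then $q\ge1/c_1$ and $\sqrt{D/n_1}\le c_1\Delta$. Since $\max(\eta,p/n_0)=\exp(1-q)$ and $l\le c_1q$, a small enough $c_1$ ensures
$$
\pi_n(u_c)\le\exp(-l)/4,\qquad\sqrt{p/n_0}\le\exp(-l)/2.
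$$
Choose $j\ge0$ with $2\Delta\le\Delta_j\le4\Delta$. By (\ref{ev1}) and (\ref{ev2}),
$$
u_c\in\wh\cU_{j,l}\subset\cU(2\Delta_j,l).
$$

Theorem \ref{thm1}(ii) covers the last class by $\exp(KDl)$ sets of $\|\cdot\|_n$-diameter at most $280\Delta_j/\sqrt l$. Each contains at most one point of $\cN_{j,l}$. As $j\le2^j\le4\Delta\sqrt{n_1}$, the corresponding candidates have
$$
k(f)\le K\Delta\sqrt{n_1D}\le Kc_1n_1,
$$
with $K$ independent of $c_1\le1$. They are therefore kept when $c_1$ is small.

By maximality, some $u\in\cN_{j,l}$ has $\|u-u_c\|\le K\Delta/\sqrt l$. For $f=\wh\gamma-u$, the right side of (\ref{oracle}) is at most
$$
K\Big(\frac p{n_0}+\frac{\Delta^2}l+\Delta\sqrt{\frac D{n_1}}\Big)\le K\Big(\frac p{n_0}+\frac{\Delta^2}q+\Delta\sqrt{\frac D{n_1}}\Big).
$$
In this case $\Delta\sqrt{D/n_1}\le\Delta^2$, so the theorem follows. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm3}}

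\noindent\textit{Upper bound.} Take $\varepsilon=0.1$. If $n_0<Kp$, use the estimate $0$, since $\|\tau\|\le K$. Otherwise, if $\Delta^2<1/n_1$, use $\wh\gamma$ and (\ref{ev3}). In the remaining case $1/n_1\le R_n$, and Theorem \ref{thm2} applies.

\medskip\noindent\textit{Lower bound.} Take $e\equiv1/2$, $C$ uniform on $(0,2)$, and the same covariate law in both sources. Given the contrast $g=\gamma_S(\bX)$, let $-Y$ be exponential with mean $1+\max(-g,0)$ if $A=1$, and with mean $1+\max(g,0)$ if $A=0$. Then (\ref{model}) holds and $\wt T\le1$. To satisfy (A0), draw both potential outcomes independently of $A$ in the trial. In the RWD, define the unobserved one by $\log\wt T(1)-\log\wt T(0)=\tau(\bX)$.

All contrasts below have norm at most $1$, so (F1) gives (B0) and (B2) for a large absolute $L$. The divergence between exponential laws with means $\mu,\mu'\ge1$ is at most $(\mu-\mu')^2$. Thus changing the contrast from $g$ to $g'$ costs at most $\E(g-g')^2$ per subject. Censoring can only reduce the divergence.

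We use Fano's inequality in the following form. Suppose $M\ge16$ laws of the data each have divergence at most $(\log M)/4$ from a common reference law. Then every rule for identifying the law errs with probability at least $1/2$ under one of them. All covariate laws below have covariance at least $I/2$. Consequently, if the slope vectors of the $M$ HTEs are at least $d$ apart, then $\mathcal R\ge d^2/8$. Fix a $1/2$-separated set $\Theta$ of unit vectors with $\log|\Theta|\ge cp$. Below, $c_2$ is a small absolute constant.

\medskip\noindent\textit{(I) The term $p/n_0$.} Let $\bX$ be standard Gaussian, $u_c=0$ and $\tau(x)=a\theta^\rmT x$, where $\theta\in\Theta$ and $a^2=c_2p/n_0$. The divergence from the law with $\tau=0$ is at most $2n_0a^2=2c_2p$. Hence $\mathcal R\ge cp/n_0$.

\medskip\noindent\textit{(II) The term $\Delta^2/q$.} Define $R$ by $\Pr(G_1>R)=c_2\max(\eta,p/n_0)$, so that $1\le R^2\le Kq$. Put $a=c_2\Delta/R$ and
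$$
u_c(x)=a(R-\theta^\rmT x),\qquad\tau=-u_c,\qquad\theta\in\Theta.
$$
If $\eta\ge p/n_0$, let $\bX$ be standard Gaussian. Then $\pi(u_c)\le\eta$.

If $\eta<p/n_0$, condition the Gaussian on $\theta^\rmT\bX\le R$. Then $\pi(u_c)=0$. This law has Poincar\'e constant at most $1$ and, as $R\ge1$, covariance at least $I/2$. So (B1) holds with $\psi=2$.

In both cases $\E(\theta^\rmT\bX)^2\le1$, and hence $\|u_c\|\le\Delta$. As the reference, take Gaussian covariates, RWD contrast $0$ and trial contrast $-aR$. The outcomes contribute at most $n_1a^2\le c_2^2p$ to the divergence. The covariates contribute nothing in the first case, and at most $-2n_0\log(1-c_2p/n_0)\le4c_2p$ in the second. Hence $\mathcal R\ge ca^2\ge c\Delta^2/q$.

\medskip\noindent\textit{(III) The trial term.} Let $\bX$ be uniform on $[-\sqrt3,\sqrt3]^p$, which has Poincar\'e constant less than $2$. Put
$$
k=\big\lceil\Delta\sqrt{n_1/\log p}\big\rceil\le\sqrt p+1,\qquad a=c_2\Delta/k.
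$$
By the Gilbert--Varshamov bound, there are at least $\exp(ck\log p)$ subsets $\mathcal I\subset\{1,\dots,p\}$ of size $k$ whose pairwise symmetric differences have size at least $k/2$. Take
$$
u_c(x)=a\sum_{i\in\mathcal I}(\sqrt3+x_i),\qquad\tau=-u_c.
$$
Then $u_c\ge0$ on the box and $\|u_c\|\le2ak\le\Delta$. The divergence from the law with RWD contrast $0$ and trial contrast $-\sqrt3ak$ is at most $n_1a^2k\le c_2^2k\log p$. Hence
$$
\mathcal R\ge ca^2k\ge c\min\{\Delta^2,\Delta\sqrt{\log p/n_1}\}.
$$
The three bounds together give $\mathcal R\ge cR_n$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm4}}

In the definition of $\wh\cU_{j,l}$, replace the condition on $\pi_n(u)$ by the condition that $u$ be nonnegative on the whole support or nonpositive on it. On (\ref{ev1}), for $\Delta_j\ge2\Delta$, we then have $u_c\in\wh\cU_{j,l}\subset\cU(2\Delta_j,l)$ for every $l$. The proof of Theorem \ref{thm2} applies with $l=\lfloor c_1\Delta\sqrt{n_1/D}\rfloor$, and the term $\Delta^2/q$ does not arise. The upper bound follows as in Theorem \ref{thm3}.

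Constructions (I) and (III) in the lower bound have $\pi(u_c)=0$, and each uses a single covariate law. They remain valid when the support is known. \hfill$\square$

\begin{thebibliography}{}

\bibitem[Adamczak et~al.(2010)]{Adamczak2010}
Adamczak, R., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N., Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles, \textit{Journal of the American Mathematical Society}, \textbf{23}, 535--561 (2010)

\bibitem[Anthony and Shawe-Taylor(1993)]{Anthony1993}
Anthony, M. and Shawe-Taylor, J., A result of Vapnik with applications, \textit{Discrete Applied Mathematics}, \textbf{47}, 207--217 (1993)

\bibitem[Bastani(2021)]{Bastani2021}
Bastani, H., Predicting with proxies: transfer learning in high dimension, \textit{Management Science}, \textbf{67}, 2964--2984 (2021)

\bibitem[Birg\'e(2006)]{Birge2006}
Birg\'e, L., Model selection via testing: an alternative to (penalized) maximum likelihood estimators, \textit{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, \textbf{42}, 273--325 (2006)

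\bibitem[Bizeul and Klartag(2025)]{Bizeul2025}
Bizeul, P. and Klartag, B., Distances between non-symmetric convex bodies: optimal bounds up to polylog factors, \textit{arXiv preprint} (2025)

\bibitem[Bou\'e and Dupuis(1998)]{Boue1998}
Bou\'e, M. and Dupuis, P., A variational representation for certain functionals of Brownian motion, \textit{The Annals of Probability}, \textbf{26}, 1641--1659 (1998)

\bibitem[Efron(1967)]{Efron1967}
Efron, B., The two sample problem with censored data, \textit{Proceedings of the Fifth Berkeley Symposium}, \textbf{4}, 831--853 (1967)

\bibitem[Eldan(2013)]{Eldan2013}
Eldan, R., Thin shell implies spectral gap up to polylog via a stochastic localization scheme, \textit{Geometric and Functional Analysis}, \textbf{23}, 532--569 (2013)

\bibitem[Giannopoulos et~al.(2015)]{Giannopoulos2015}
Giannopoulos, A., Stavrakakis, P., Tsolomitis, A. and Vritsiou, B.-H., Geometry of the $L_q$-centroid bodies of an isotropic log-concave measure, \textit{Transactions of the American Mathematical Society}, \textbf{367}, 4569--4593 (2015)

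\bibitem[Jacobs et~al.(2026)]{Jacobs2026}
Jacobs, T., van der Pas, S. and van Wieringen, W., Bayesian fusion forests for heterogeneous treatment effects on right- and interval-censored survival from randomized and real-world data, \textit{arXiv:2607.29295} (2026)

\bibitem[Kallus et~al.(2018)]{Kallus2018}
Kallus, N., Puli, A. and Shalit, U., Removing hidden confounding by experimental grounding, \textit{Advances in Neural Information Processing Systems}, \textbf{31} (2018)

\bibitem[Klartag(2023)]{Klartag2023}
Klartag, B., Logarithmic bounds for isoperimetry and slices of convex sets, \textit{Ars Inveniendi Analytica}, Paper No.~4 (2023)

\bibitem[Klartag and Lehec(2022)]{KlartagLehec2022}
Klartag, B. and Lehec, J., Bourgain's slicing problem and KLS isoperimetry up to polylog, \textit{Geometric and Functional Analysis}, \textbf{32}, 1134--1159 (2022)

\bibitem[Lecu\'e and Lerasle(2020)]{Lecue2020}
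Lecu\'e, G. and Lerasle, M., Robust machine learning by median-of-means: theory and practice, \textit{The Annals of Statistics}, \textbf{48}, 906--931 (2020)

\bibitem[Li et~al.(2022)]{Li2022}
Li, S., Cai, T. T. and Li, H., Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality, \textit{Journal of the Royal Statistical Society: Series B}, \textbf{84}, 149--173 (2022)

\bibitem[Lov\'asz and Vempala(2007)]{Lovasz2007}
Lov\'asz, L. and Vempala, S., The geometry of logconcave functions and sampling algorithms, \textit{Random Structures and Algorithms}, \textbf{30}, 307--358 (2007)

\bibitem[Lugosi and Mendelson(2020)]{Lugosi2020}
Lugosi, G. and Mendelson, S., Risk minimization by median-of-means tournaments, \textit{Journal of the European Mathematical Society}, \textbf{22}, 925--965 (2020)

\bibitem[Manski and Pepper(2000)]{Manski2000}
Manski, C. and Pepper, J., Monotone instrumental variables: with an application to the returns to schooling, \textit{Econometrica}, \textbf{68}, 997--1010 (2000)

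\bibitem[Meinshausen(2013)]{Meinshausen2013}
Meinshausen, N., Sign-constrained least squares estimation for high-dimensional regression, \textit{Electronic Journal of Statistics}, \textbf{7}, 1607--1631 (2013)

\bibitem[Nie and Wager(2021)]{Nie2021}
Nie, X. and Wager, S., Quasi-oracle estimation of heterogeneous treatment effects, \textit{Biometrika}, \textbf{108}, 299--319 (2021)

\bibitem[Raskutti et~al.(2011)]{Raskutti2011}
Raskutti, G., Wainwright, M. and Yu, B., Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls, \textit{IEEE Transactions on Information Theory}, \textbf{57}, 6976--6994 (2011)

\bibitem[Russo and Zou(2020)]{Russo2020}
Russo, D. and Zou, J., How much does your data exploration overfit? Controlling bias via information usage, \textit{IEEE Transactions on Information Theory}, \textbf{66}, 302--323 (2020)

\bibitem[Slawski and Hein(2013)]{Slawski2013}
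Slawski, M. and Hein, M., Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization, \textit{Electronic Journal of Statistics}, \textbf{7}, 3004--3056 (2013)

\bibitem[Stute(1993)]{Stute1993}
Stute, W., Consistent estimation under random censorship when covariables are present, \textit{Journal of Multivariate Analysis}, \textbf{45}, 89--103 (1993)

\bibitem[Tropp(2015)]{Tropp2015}
Tropp, J., An introduction to matrix concentration inequalities, \textit{Foundations and Trends in Machine Learning}, \textbf{8}, 1--230 (2015)

\bibitem[VanderWeele(2008)]{VanderWeele2008}
VanderWeele, T., The sign of the bias of unmeasured confounding, \textit{Biometrics}, \textbf{64}, 702--706 (2008)

\bibitem[Vershynin(2018)]{Vershynin2018}
Vershynin, R., \textit{High-Dimensional Probability}, Cambridge University Press (2018)

\bibitem[Wu and Yang(2022)]{Wu2022}
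Wu, L. and Yang, S., Integrative R-learner of heterogeneous treatment effects combining experimental and observational studies, \textit{Conference on Causal Learning and Reasoning} (2022)

\bibitem[Yang et~al.(2020)]{Yang2020}
Yang, S., Zeng, D. and Wang, X., Improved inference for heterogeneous treatment effects using real-world data subject to hidden confounding, \textit{arXiv:2007.12922} (2020)

\bibitem[Ye et~al.(2025)]{Ye2025}
Ye, X., Yang, S., Wang, X. and Liu, Y., Integrative analysis of high-dimensional RCT and RWD subject to censoring and hidden confounding, \textit{arXiv:2503.15967} (2025)

\end{thebibliography}
\end{document}
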